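\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\def\bN{\mathbb{N}}
\def\bR{\mathbb{R}}
\def\bC{\mathbb{C}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\Tr{\operatorname{Tr}}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}
\def\sym{\mathrm{sym}}
\def\eps{\varepsilon}
\def\cI{\mathcal{I}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\sx{\mathsf{x}}
\def\sy{\mathsf{y}}

\begin{document}
\baselineskip=15pt

\title[Mutual information for permuted matrices]
{Mutual information and pressure for randomly permuted matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

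\begin{abstract}
The permutation approach to mutual information and mutual pressure is carried from
diagonal matrices to general matrices of bounded norm. Independent permutation invariant
families are shown to satisfy a joint large deviation principle at speed $N$, for the
traffic distribution on 2-edge-connected graphs, as soon as each family satisfies one
together with a random labelling of the basis. The joint rate function is computed from
these one-family rates. The proof rests on a Poisson tail bound, of optimal order and
independent of the dimension, for the failure of freeness over the diagonal.
\end{abstract}

\maketitle

\section*{Introduction}

Mutual information measures how unlikely it is that separately prepared systems, put
together at random, show a prescribed joint behavior. Hiai and Petz \cite{HP} turned this
into a definition by permuting the coordinates of $n$ vectors independently (see also
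\cite{Tr}). Hiai and Miyamoto \cite{HM} introduced the corresponding mutual pressure and
identified its Legendre transform with the mutual information when the marginal entropies
are finite. Their theory is the commutative counterpart of orbital free entropy and
pressure \cite{HMU,HU}, where matrices are rotated by Haar unitaries. The unitary
quantities are defined as upper limits, and we know of no formula evaluating them in
general.

A vector is a diagonal matrix, and permuting its coordinates is conjugating by a
permutation matrix. In this paper we keep the symmetric group and give up commutativity.
A typical quantity to be evaluated is the limit of
$$
{1\over N}\log\Biggl[{1\over(N!)^n}\sum_{\sigma_1,\dots,\sigma_n\in S_N}
\exp\Tr q(\sigma_1\xi_1\sigma_1^{-1},\dots,\sigma_n\xi_n\sigma_n^{-1})\Biggr],
$$
where $q$ is a self-adjoint noncommutative polynomial and the $\xi_i$ are $N\times N$
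contractions, which may be dense. More generally, let $X_1,\dots,X_n$ be independent
permutation invariant random tuples of contractions. We study the large deviations of
their joint {\it law}, by which we mean the traffic distribution of Male \cite{Ma}
restricted to 2-edge-connected graphs. These are the graphs on which it stays bounded
under a norm bound alone. The law determines the $*$-distribution, and hence the spectral
distribution of every self-adjoint polynomial.

Our main result reduces this problem to $n$ separate counting problems. A limit law $\mu$
has a commutative algebra $D_\mu$ of diagonal observables. For a finite partition $\alpha$
in $D_\mu$ let $S(\alpha)$ be its Shannon entropy. Let $s_i(\alpha)$ be the exponential
growth rate of the expected number of partitions of the basis whose joint law with $X_i$
imitates that of $\alpha$. This ``one-body entropy'' does not involve the other random
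families. We call $X_i$ {\it regular} if all growth rates of this kind exist (Definition
\ref{D-1.3}). When every $X_i$ is regular, the joint law satisfies the full large
deviation principle at speed $N$ with the rate function
$$
I_\sym(\mu)=
\begin{cases}
\displaystyle\sup_\alpha\Bigl\{(n-1)S(\alpha)-\sum_{i=1}^ns_i(\alpha)\Bigr\}
&\text{if $\mu$ is tree-like},\\
+\infty&\text{otherwise}
\end{cases}
$$
(Theorem \ref{T-3.5}). Being tree-like is the traffic form of freeness with amalgamation
over the diagonal. For diagonal matrices over a finite alphabet the formula becomes
$\sum_iS(\mu_i)-S(\mu)$.

Regularity of $X_i$ is the large deviation principle for $X_i$ together with an
independent uniform labelling of the basis, so it is necessary if the principle is to
hold with all regular partners. It always holds along a subsequence, and so the formula
describes every subsequential rate function of arbitrary bounded families. It holds along
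the whole sequence for the permuted diagonal matrices of \cite{HM}, for permuted Toeplitz
matrices, for Haar rotations of convergent families, and for polynomials in independent
families of these kinds (Section 5). For regular families the mutual pressure exists as a
limit, and its Legendre transform equals $I_\sym$ at extreme laws (Theorem \ref{T-4.2}),
though not at all laws (Example \ref{E-5.4}). When the marginal rates are finite, the rate
function is additive exactly at traffic independent laws (Proposition \ref{P-4.3}).

The main difficulty is to show that dense matrices cannot interact off the diagonal at a
cost $e^{-O(N)}$. Concentration of measure on $S_N$ works at this very speed and is
therefore too weak. We prove the following bound, and its analogue for general graphs
(Theorem \ref{T-2.2}). Let $\Delta$ be the projection onto the diagonal, let
$a_1,\dots,a_m$ be contractions with $\Delta(a_k)=0$, and put
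$A_k=\sigma_{i_k}a_k\sigma_{i_k}^{-1}$, where $i_k\ne i_{k+1}$ and the $\sigma_i$ are
independent and uniform. Then
\begin{equation}\label{F-0.1}
\bP\bigl(\Tr|\Delta(A_1\cdots A_m)|^2\ge t\bigr)\le\exp(-\kappa_m\,t\log t),
\qquad t\ge t_m.
\end{equation}
The trace is not normalized, and $\kappa_m>0$ and $t_m$ depend only on $m$. In particular,
a macroscopic failure of freeness over the diagonal has probability at most
$N^{-\kappa N}$ for some $\kappa>0$. The order $t\log t$ is optimal.

The laws of large numbers behind these results are Male's asymptotic traffic independence
\cite{Ma} and the asymptotic freeness over the diagonal of Au, C\'ebron, Dahlqvist, Gabriel
and Male \cite{ACDGM}. The latter paper estimates expectations of the quantities in
\eqref{F-0.1}, and Imbert \cite{Im} gives mean square rates for resolvents. The closest
large deviation results concern particular sparse or heavy-tailed models. They are due to
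Bowen \cite{Bo} for labelled uniform permutations, to Bordenave and Caputo \cite{BC} for
sparse random graphs, and to Bordenave, Guionnet and Male \cite{BGM} for weighted sparse
random graphs and heavy-tailed Wigner matrices. Their proofs count graphs with prescribed
local neighborhoods, which are not available for general matrices. Our first moment
argument follows the scheme of \cite{Bo}, with Theorem \ref{T-2.2} replacing the local
structure. The unbounded matrices of \cite{BGM} lie outside our hypotheses. We also do not
decide whether specific dense sequences, such as the Fourier matrices, are regular without
passing to a subsequence.

\section{Preliminaries on graph sums and one-body entropy}

We write $[N]:=\{1,\dots,N\}$ and identify permutations with their matrices. The
unnormalized $\ell^p$-norm of an array is denoted by $|\cdot|_p$, and
$\|A\|_2:=N^{-1/2}|A|_2$ for an $N\times N$ matrix $A$. Graphs are finite and directed,
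with loops and multiple edges allowed. Directions are ignored when we speak of paths,
cycles and bridges, and cycles are simple. A graph is {\it 2-edge-connected} if it is
connected and has no bridge; a single vertex qualifies. This property passes to
{\it quotients}, which are obtained by identifying vertices.

Let $T=(V,E)$ be a graph in which each edge $e$, going from $e_-$ to $e_+$, carries an
$N\times N$ contraction $A_e$. For vertices $v_1,\dots,v_k$, not necessarily distinct, put
\begin{equation}\label{F-1.1}
T_{v_1\dots v_k}(u_1,\dots,u_k):=
\sum_{\substack{\phi:V\to[N]\\ \phi(v_j)=u_j,\ 1\le j\le k}}\
\prod_{e\in E}A_e(\phi(e_+),\phi(e_-)).
\end{equation}
The sum over all $\phi$ is denoted by $\Tr T$. A {\it weight} $f\in\bC^N$ at a vertex $z$
is an extra factor $f(\phi(z))$, or equivalently a loop carrying $\diag(f)$. Conversely,
an edge carrying a diagonal matrix can be contracted to a weight. We use the following
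estimate \cite[Theorem 6]{MS}:
\begin{equation}\label{F-1.2}
|\Tr T|\le N\quad\mbox{if $T$ is 2-edge-connected}.
\end{equation}

\begin{lemma}\label{L-1.1}
Let $T$ be connected, and let $a,b$ be nonempty lists of vertices such that each side of
each bridge contains a vertex from one of the lists. Then $|T_{ab}|_2^2\le N$, and
$T_{ab}$ is the kernel of a contraction from $\ell^2([N]^{|a|})$ to $\ell^2([N]^{|b|})$.
\end{lemma}

\begin{proof}
Let $K$ be this operator. Then $\Tr(K^*K)^p$ is the sum for the graph made of $2p$ copies
of $T$, every second one with conjugate entries, arranged in a circle and glued
alternately along $a$ and $b$. This graph is connected. If an edge is removed from one
copy, each remaining piece of that copy contains a vertex of $a$ or $b$. It is therefore
attached to the union of the other copies, which is connected. So there is no bridge, and
$\Tr(K^*K)^p\le N$ by \eqref{F-1.2}. Take $p=1$ and $p\to\infty$.
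\end{proof}

The case $a=b=(r)$ gives $|T_r|_\infty\le1$ for 2-edge-connected $T$.

\begin{definition}\label{D-1.2}
Let $J$ be a finite set. A {\it test graph} is a 2-edge-connected graph whose edges are
marked by symbols $x_j$ or $x_j^*$, $j\in J$. The {\it law} of a tuple
$\xi=(\xi_j)_{j\in J}$ of $N\times N$ contractions is the function
$\tau_\xi(T):=N^{-1}\Tr T$ on test graphs, where $\xi_j$ is substituted for $x_j$. We
denote by $\Sigma_J$ the pointwise closure of the set of laws of tuples of all sizes, and
call its elements laws as well.
\end{definition}

The space $\Sigma_J$ is compact and metrizable, and direct sums show that it is convex.
Apply Lemma \ref{L-1.1} to $T$ with one edge removed, the lists being the two ends of that
edge. By the Schwarz inequality and telescoping we get
\begin{equation}\label{F-1.3}
|\tau_\xi(T)-\tau_\eta(T)|\le|E|\max_j\|\xi_j-\eta_j\|_2.
\end{equation}

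A {\it labelling} $c\in[k]^N$ is identified with the $k$-tuple of diagonal projections
onto its level sets, so that $\tau_{\xi,c}\in\Sigma_{J,k}:=\Sigma_{J\sqcup[k]}$. Its
{\it type} is the empirical distribution of its entries.

\begin{definition}\label{D-1.3}
An {\it ensemble} $X$ is a sequence of random $J$-tuples $X(N)$ of $N\times N$
contractions whose distribution is invariant under simultaneous conjugation by
permutations. Here $N$ runs over an infinite subset of $\bN$. We say that $X$ is
{\it regular} if
\begin{equation}\label{F-1.4}
\lim_{N\to\infty}{1\over N}\log\bE\sum_{c\in[k]^N}\exp\bigl(Ng(\tau_{X,c})\bigr)
\end{equation}
exists for all $k\in\bN$ and $g\in C_\bR(\Sigma_{J,k})$. The {\it one-body entropy} of
$\nu\in\Sigma_{J,k}$ is
\begin{equation}\label{F-1.5}
s_X(\nu):=\inf_{O\ni\nu}\limsup_{N\to\infty}{1\over N}
\log\bE\,\#\{c\in[k]^N:\tau_{X,c}\in O\},
\end{equation}
where $O$ runs over the open neighborhoods of $\nu$.
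\end{definition}

A deterministic sequence $\xi(N)$ is regarded as the ensemble $\sigma\xi(N)\sigma^{-1}$
with $\sigma$ uniform in $S_N$. The quantity \eqref{F-1.5} is modelled on sofic entropy
(see \cite{Bo}), and regularity on the large deviation convergence of graphs in
\cite{BCG}.

All large deviation principles below are at speed $N$. By the theorems of Varadhan and
Bryc \cite[4.3.1, 4.4.2]{DZ}, $X$ is regular if and only if, for every $k$, the law
$\tau_{X,c}$ with an independent uniform $c\in[k]^N$ satisfies the large deviation
principle. By \cite[4.1.11, 4.1.18]{DZ} this holds if and only if $\limsup$ can be
replaced by $\liminf$ in \eqref{F-1.5}. Since $C_\bR(\Sigma_{J,k})$ is separable, a
diagonal argument shows that every ensemble is regular along a subsequence.

\begin{lemma}\label{L-1.4}
Let $X$ be regular, and let $\nu\in\Sigma_{J,k}$ be a limit of laws of labelled tuples
whose types tend to $\pi$. If the types of $c_N\in[k]^N$ tend to $\pi$, then
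$$
\inf_{O\ni\nu}\limsup_{N\to\infty}{1\over N}\log\bP(\tau_{X,c_N}\in O)=s_X(\nu)-S(\pi),
$$
and the same holds with $\liminf$.
\end{lemma}

\begin{proof}
By invariance, $\bP(\tau_{X,c}\in O)$ depends only on the type of $c$. The set $\cC_N$ of
rearrangements of $c_N$ has $e^{N(S(\pi)+o(1))}$ elements, which gives $\le$. Conversely,
fix $O$ and $\eps>0$, and let $O'\ni\nu$ be small and $N$ large. A labelling $c$ for which
$\tau_{X,c}\in O'$ is possible has type close to $\pi$, so there are at most
$e^{N(S(\pi)+\eps)}$ of them. Each becomes some $\tilde c\in\cC_N$ after a small
proportion of its entries is changed. By \eqref{F-1.3}, $\tau_{X,c}\in O'$ then implies
$\tau_{X,\tilde c}\in O$. Hence
$\bE\,\#\{c:\tau_{X,c}\in O'\}\le e^{N(S(\pi)+\eps)}\bP(\tau_{X,c_N}\in O)$.
\end{proof}

\section{A Poisson bound for freeness over the diagonal}

From now on every edge has a {\it color} in $[n]$, which records the family its matrix
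comes from.

\begin{definition}\label{D-2.1}
A {\it network} is a colored graph of contractions together with a set of
{\it constraints}. A constraint is a triple $(v,w,i)$ such that the vertices $v,w$ are
joined by a path of color $i$, possibly of length zero. The sums \eqref{F-1.1} of a
network are restricted to those $\phi$ with $\phi(v)\ne\phi(w)$ for every constraint. A
network is {\it alternating} if it is 2-edge-connected and its constraints include a
{\it chain}
$$
(w_0,w_1,i_1),\ (w_1,w_2,i_2),\ \dots,\ (w_{m-1},w_m,i_m)
$$
with $m\ge1$, $w_m=w_0$ and $i_k\ne i_{k+1}$ for $1\le k<m$.
\end{definition}

We allow $i_m=i_1$. If $m=1$, all sums vanish. In a shortest chain the vertices
$w_0,\dots,w_{m-1}$ are distinct. By inclusion-exclusion, a constrained sum is a signed
sum of at most $2^{|V|^2}$ unconstrained sums for quotients. The hypothesis of Lemma
\ref{L-1.1} passes to quotients, so that lemma holds for networks up to a factor depending
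only on $|V|$.

\begin{thm}\label{T-2.2}
For each $d\in\bN$ there are $C_d,\kappa_d,t_d>0$ with the following property. Let $T$ be
an alternating network with at most $d$ vertices, in which each edge $e$ of color $i$
carries $\sigma_ia_e\sigma_i^{-1}$. Here the $a_e$ are deterministic $N\times N$
contractions, and $\sigma_1,\dots,\sigma_n$ are independent and uniform in $S_N$. Let $r$
be a vertex and $Y:=|T_r|_2^2$. Then
$$
\|Y\|_{L^p}\le C_d\,{p\over\log p}\quad(p\ge2),\qquad
\bP(Y\ge t)\le\exp(-\kappa_d\,t\log t)\quad(t\ge t_d).
$$
\end{thm}

Inequality \eqref{F-0.1} is the case of a cycle of length $m$ with a constraint along each
edge. The proof is an analytic form of the switching method for random graphs (see
\cite{Wo}), organized as an exchangeable pair argument in the spirit of \cite{Ch}. A
transposition opens a closed chain into a path between two prescribed points. Such a path
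is a matrix entry of a bounded operator, and most of these entries are small.

Fix a color $i$ and a root $r$. A {\it rerouting} of $T$ at a nonempty set $B\subset V$ is
a network $U$ obtained as follows. Delete the vertices of $B$ and add two new vertices
$\sx,\sy$. For each $z\in B$, attach to one of the new vertices all ends at $z$ of edges
and constraints of color $i$. Attach the remaining ends at $z$, and the root if $z=r$, to
one of the new vertices, possibly the same one. We write
$U(u,x,y):=U_{r\sx\sy}(u,x,y)$.

\begin{lemma}\label{L-2.3}
Let $U$ be a rerouting at $B$ of a 2-edge-connected network $T$. Then one of the following
holds:
\begin{itemize}
\item[(a)] $U$ is connected and each bridge separates $\sx$ from $\sy$.
\item[(b)] $U$ is the disjoint union of two 2-edge-connected networks, one containing
$\sx$ and the other $\sy$, each with at most $|V|-|B|+1$ vertices. If $T$ is alternating,
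then so is at least one of them.
\end{itemize}
\end{lemma}

\begin{proof}
Paths of one color are not broken by rerouting. So $U$ is a network, and its sums factor
over its components. Identifying $\sx$ with $\sy$ gives the quotient of $T$ in which $B$
is collapsed to a point, and this quotient is 2-edge-connected. Everything follows except
the last sentence.

Assume that $U$ is disconnected, and take a shortest chain of $T$. If none of
$w_0,\dots,w_{m-1}$ lies in $B$, the chain survives in $U$. If exactly one does, the two
constraint ends at that vertex are connected in $U$ through the rest of the chain. They
are thus attached to the same new vertex, and the chain survives again. Otherwise choose
$0\le k<l<m$ such that $w_k,w_l\in B$ and $w_j\notin B$ for $k<j<l$. The constraints
numbered $k+1,\dots,l$ begin and end in $\{\sx,\sy\}$ and lie in one component, so they
form a chain.
\end{proof}

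For $x,y\in[N]$ let $\rho$ be the transposition of $x$ and $y$, or the identity if $x=y$.
A prime on a quantity means that $\sigma_i$ has been replaced by $\rho\sigma_i$. This
replaces $A_e(u,u')$ by $A_e(\rho u,\rho u')$ on the edges of color $i$. Thus in a primed
sum the factors of color $i$ are evaluated at $\psi=\rho\circ\phi$, and the other factors
at $\phi$. The constraints of color $i$ may be evaluated at $\psi$ too, since $\rho$ is a
bijection. With $\chi:=\delta_x-\delta_y$ we have
\begin{equation}\label{F-2.1}
1_{\{\psi(z)=\rho\phi(z)\}}=1_{\{\psi(z)=\phi(z)\}}-\chi(\psi(z))\chi(\phi(z)).
\end{equation}
Summing over both $\psi$ and $\phi$ and expanding the product of \eqref{F-2.1} over
$z\in V$, we obtain
\begin{equation}\label{F-2.2}
T_r'(u)=T_r(u)+\sum_U\pm\,U(u,x,y).
\end{equation}
The sum has fewer than $5^{|V|}$ reroutings, and neither they nor their signs depend on
$x,y$. For fixed $x,y$, the number $\sum_u|U(u,x,y)|$ equals $U_{\sx\sy}(x,y)$ computed
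with a suitable unimodular weight at $r$. By Lemma \ref{L-1.1}, applied to $U$ or to its
two components, it is bounded in terms of $|V|$. Hence every 2-edge-connected network
satisfies
\begin{equation}\label{F-2.3}
|T_r'-T_r|_1\le C(|V|).
\end{equation}

\begin{proof}[Proof of Theorem \ref{T-2.2}]
Fix $N$, $n$ and $p\ge2$, and let $L_d$ be the supremum of $\|Y\|_{L^p}$ over all $T,r$ as
in the statement. It is finite, and $L_1=0$. We proceed by induction on $d$. The letter
$C\ge1$ denotes constants depending only on $d$.

Take a shortest chain of $T$. We may assume $m\ge2$, and we put $w:=w_1$ and $i:=i_1$. Let
$G$ be the rerouting at $\{w\}$ that sends color $i$ to $\sy$ and everything else to
$\sx$. Since $i_2\ne i$, the chain connects $\sx$ to $\sy$, so $G$ is in case (a) of Lemma
\ref{L-2.3}. In $G'(u,x,y)$ the factors of color $i$ at $\sy$ are evaluated at $\rho y=x$.
Expanding \eqref{F-2.1} at the vertices of $V\setminus\{w\}$ therefore gives
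\begin{equation}\label{F-2.4}
G'(u,x,y)=T_{rw}(u,x)+\sum_U\pm\,U(u,x,y),
\end{equation}
where the $U$ are reroutings of $T$ at sets $B$ with $w\in B$ and $|B|\ge2$.

Multiply \eqref{F-2.4} by $N^{-1}\overline{T_r(u)}$ and sum over $u,x,y$. The first term
on the right gives $Y$. A connected $U$ gives at most
$$
\biggl(\sum_{x,y}\Bigl|\sum_uU(u,x,y)\overline{T_r(u)}\Bigr|^2\biggr)^{1/2}\le C\sqrt Y
$$
in absolute value, by Lemma \ref{L-1.1} with $a=(r)$ and $b=(\sx,\sy)$. If $U$ is
disconnected, let $U^1$ be the component containing $r$ and $U^2$ the other one. Say
$\sx\in U^1$, the other case being symmetric. The contribution has absolute value
$$
\Bigl|\sum_uU_r^1(u)\overline{T_r(u)}\Bigr|\cdot\Bigl|{1\over N}\sum_yU_\sy^2(y)\Bigr|
\le\sqrt{Y\over N}\,|U_r^1|_2\,|U_\sy^2|_2
\le C\sqrt Y\min\{|U_r^1|_2,|U_\sy^2|_2\},
$$
because both norms are at most $C\sqrt N$. One of $U^1,U^2$ is alternating with at most
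$d-1$ vertices. So there is a random variable $Y_0\ge0$ with
$\|Y_0\|_{L^p}\le C(1+L_{d-1})$ such that
$$
Y\le\sqrt{Y_0Y}+{1\over N}\sum_{x,y}\Bigl|\sum_uG'(u,x,y)\overline{T_r(u)}\Bigr|.
$$
Now multiply by $Y^{p-1}$ and take expectations. For each $x,y$ the substitution
$\sigma_i\mapsto\rho\sigma_i$ preserves the distribution and exchanges primed and unprimed
quantities. Also $Y'\le Y+C$ by \eqref{F-2.3}, since $T_r$ and $T_r'$ are bounded by $C$.
Therefore
\begin{equation}\label{F-2.5}
\bE Y^p\le\bE\bigl[Y_0^{1/2}Y^{p-1/2}\bigr]+\bE\bigl[(Y+C)^{p-1}R\bigr],
\end{equation}
where
$$
R:={1\over N}\sum_{x,y}\Bigl|\sum_uG(u,x,y)\overline{T_r'(u)}\Bigr|.
$$

We claim that $\|R\|_{L^p}\le C(1+L_d)^{1/2}$. Insert \eqref{F-2.2} into $R$. The term
$T_r$ contributes at most $C\sqrt Y$, as above. A connected $U$ contributes at most
$N^{-1}|G_{r\sx\sy}|_2|U_{r\sx\sy}|_2\le C$. For a disconnected $U$ we may again assume
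$U(u,x,y)=U_{r\sx}^1(u,x)U_\sy^2(y)$. Lemma \ref{L-1.1} for $G$, with $a=(r,\sx)$ and
$b=(\sx,\sy)$, shows that the array $K(x,y):=\sum_uG(u,x,y)\overline{U_{r\sx}^1(u,x)}$
satisfies $|K|_2\le C|U_{r\sx}^1|_2$. So the contribution of $U$ is
$$
{1\over N}\sum_{x,y}|K(x,y)|\,|U_\sy^2(y)|
\le{C\over\sqrt N}\,|U_{r\sx}^1|_2\,|U_\sy^2|_2
\le C\min\{|U_{r\sx}^1|_2,|U_\sy^2|_2\}.
$$
Both components have at most $d$ vertices. If $U^2$ is alternating, then $|U_\sy^2|_2^2$
has $L^p$-norm at most $L_d$. Otherwise $U^1$ is alternating. For $\zeta\in\{\pm1\}^N$ let
$U^{1,\zeta}$ be $U^1$ with an extra loop of color $1$ at $\sx$ carrying
$\sigma_1\diag(\zeta)\sigma_1^{-1}$. For every value of the permutations, orthogonality of
the signs gives
$$
|U_{r\sx}^1|_2^2=2^{-N}\sum_\zeta|U_r^{1,\zeta}|_2^2,
$$
so this variable also has $L^p$-norm at most $L_d$. The claim follows.

Put $L:=L_d$ and $M:=1+L_{d-1}$. Applying H\"older's inequality to \eqref{F-2.5} and taking
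the supremum over $T,r$ yields
$$
L^p\le CM^{1/2}L^{p-1/2}+C(1+L)^{1/2}(L+C)^{p-1}.
$$
Fix this value of $C$. If $L>4C^2M$, then the first term is at most $L^p/2$, and hence
$\sqrt L\le3C(1+C/L)^{p-1}$. It follows that $L\log(L/9C^2)\le2Cp$, so that either
$L\le9C^2\sqrt p$ or $L\le4Cp/\log p$. Since $1\le\sqrt p\le p/\log p$, the induction is
complete.

Finally, let $\kappa_d:=(eC_d)^{-1}$ and $p:=\kappa_d\,t\log t$. For large $t$ we have
$p\ge t\ge2$, so $\|Y\|_{L^p}\le t/e$. Markov's inequality gives $\bP(Y\ge t)\le e^{-p}$.
\end{proof}

\begin{remark}\label{R-2.4}
Let $A_1,A_2$ be the adjacency matrices of independent uniform perfect matchings of $[N]$.
Then $Y=\Tr|\Delta(A_1A_2)|^2$ is twice the number of common edges. That number is
asymptotically Poisson with mean $1/2$, and $\bP(Y=N)=1/(N-1)!!$. So the order $t\log t$
cannot be improved, either for large fixed $t$ or for $t$ of order $N$.
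\end{remark}

Let $J=J_1\sqcup\dots\sqcup J_n$, and give an edge of a test graph the color $i$ when its
symbol has index in $J_i$. A {\it test network} is a test graph with constraints. Laws are
evaluated on test networks by inclusion-exclusion. We write $\Tr T(\xi;f)$ for the sum of
$T$ at the tuple $\xi$ with weights $f=(f_z)_{z\in V}$.

\begin{cor}\label{C-2.5}
Let $X_1,\dots,X_n$ be independent ensembles indexed by $J_1,\dots,J_n$, and let
$X=(X_1,\dots,X_n)$. For every alternating test network $T$ and every $\eps>0$ there is a
$\kappa>0$ such that, for large $N$,
$$
\bP\Bigl(\,\sup_{|f_z|_\infty\le1}|\Tr T(X;f)|>\eps N\Bigr)\le N^{-\kappa N}.
$$
\end{cor}

\begin{proof}
The tuple $X$ has the same distribution as $(\sigma_iX_i\sigma_i^{-1})_{i\le n}$ with
independent uniform $\sigma_i$. By conditioning we may assume that
$X_i=\sigma_i\xi_i\sigma_i^{-1}$ with $\xi_i$ deterministic. Write the weights as loops
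$\sigma_1\diag(f_z^0)\sigma_1^{-1}$ of color $1$. The sum is multilinear in the $f_z^0$
and bounded by $CN$. At the price of replacing $\eps$ by $\eps/2$, we may thus restrict
$f^0$ to a deterministic net of $e^{O(N)}$ points. For each point apply
$|\Tr T|^2\le N|T_r|_2^2$ and Theorem \ref{T-2.2} with $t=\eps^2N/4$.
\end{proof}

\section{Relation of $I_\sym(\mu)$ with the one-body entropies}

Let $X=(X_1,\dots,X_n)$ consist of independent ensembles, as in Corollary \ref{C-2.5}. We
fix a metric on each space of laws.

\begin{definition}\label{D-3.1}
For $\mu\in\Sigma_J$ put
$$
I_\sym(\mu):=-\inf_{O\ni\mu}\limsup_{N\to\infty}{1\over N}\log\bP(\tau_X\in O),
$$
and let $\overline I_\sym(\mu)$ be the same quantity with $\liminf$. The law $\mu$ is
{\it tree-like} if $\mu(T)=0$ for every alternating test network $T$.
\end{definition}

For permuted deterministic real diagonal matrices these are the two quantities of
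\cite{HP}. To evaluate them we first construct the diagonal algebra of a law.

A {\it realization} of $\mu$ consists of tuples $\eta^{(l)}$ of contractions of sizes
$N_l$ and a free ultrafilter $\omega$ on the indices such that
$\lim_\omega\tau_{\eta^{(l)}}=\mu$. Let $(\cD,\tr)$ be the tracial ultraproduct of the
algebras $\bC^{N_l}$ with their normalized traces. For a test graph $T$ with root $r$ and
for weights $f=(f_z)_{z\in V}$ in $\cD$, the weighted vectors $T_r$ represent an element
$T[f]\in\cD$. It is well defined because Lemma \ref{L-1.1} gives
\begin{equation}\label{F-3.1}
\|T[f]\|\le\prod_{z\in V}\|f_z\|,\qquad
\|T[f]\|_2\le\|f_v\|_2\prod_{z\ne v}\|f_z\|\quad(v\in V).
\end{equation}
We call $f\mapsto T[f]$ an {\it operation}, and extend the notation to test networks. The
operation has {\it color} $i$ if all edges of $T$ have color $i$, and it is then called
{\it monochromatic}. The graph with no edge has every color.

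The elements $T[1]$ span a unital $*$-algebra. Indeed, products are obtained by gluing
roots, and adjoints by reversing edges and exchanging $x_j$ with $x_j^*$. This algebra is
invariant under all operations, since inserting weights of this kind attaches rooted
graphs at the vertices. Its trace is given by $\tr T[1]=\mu(T)$. Let $D_\mu$ be its weak
closure. By \eqref{F-3.1} and the Kaplansky density theorem, $D_\mu$ is invariant under all
operations. Together with its trace and operations it depends only on $\mu$, and it is
canonically embedded in $\cD$ for every realization of $\mu$.

A {\it partition} is a finite ordered family of projections with sum $1$. Every partition
$\beta$ in $\cD$ is represented by labellings $c^{(l)}$. We call
$\lim_\omega\tau_{\eta_i^{(l)},c^{(l)}}$ the {\it $i$th law} of $\beta$. Knowing it is the
same as knowing $\tr T[f]$ for all $T$ of color $i$ and all weights in the span of $\beta$.

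\begin{definition}\label{D-3.2}
For a partition $\alpha$ in $D_\mu$ let $\mu_i^\alpha$ be its $i$th law and $S(\alpha)$
its Shannon entropy. Put
$$
s_i(\alpha):=s_{X_i}(\mu_i^\alpha),\qquad
F(\alpha):=(n-1)S(\alpha)-\sum_{i=1}^ns_i(\alpha)\in(-\infty,+\infty].
$$
Let $D_i(\alpha)$ be the von Neumann algebra generated by the values of the operations of
color $i$ on the span of $\alpha$; it contains $\alpha$. We say that $\alpha$ is
{\it recursive} if there are successive refinements
$\{1\}=\gamma_0\le\gamma_1\le\dots\le\gamma_m=\alpha$ and colors $i_1,\dots,i_m$ such that
$\gamma_j\subset D_{i_j}(\gamma_{j-1})$ for all $j$.
\end{definition}

We call $\cD$, or $D_\mu$, {\it tree-like} if $T[f]=0$ for every rooted alternating test
network $T$ and all weights in that algebra. If $\mu$ is tree-like, then so is $D_\mu$.
Indeed, attaching rooted test graphs to an alternating network leaves it alternating. So
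$\tr(T[f]f_0)=0$ for all $f,f_0$ in a dense $*$-subalgebra, and \eqref{F-3.1} applies.

\begin{lemma}\label{L-3.3}
For each rooted test graph $T$ there is an expression for $T[f]$, built from the weights
by linear combinations, products and monochromatic operations, which is valid in every
tree-like algebra.
\end{lemma}

\begin{proof}
We use induction on $|V|$. Suppose that $T$ has a cycle using at least two colors. Put
constraints between the successive vertices at which the color changes along it. The
resulting network is alternating, so its operation vanishes. By inclusion-exclusion,
$T[f]$ is then a signed sum of operations of proper quotients, with the weights of
identified vertices multiplied. The induction hypothesis applies to these.

Suppose next that every cycle is monochromatic. Decompose $T$ into its blocks, each loop
counting as a block. Any two edges of a block lie on a common cycle, and $T$ has no
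bridge. So the blocks are monochromatic test graphs. They are glued at single vertices in
the pattern of a tree, and summing from the leaves toward the root gives the expression.
\end{proof}

\begin{lemma}\label{L-3.4}
If $\mu$ is tree-like, then $D_\mu$ is generated by an increasing sequence of recursive
partitions.
\end{lemma}

\begin{proof}
The join of recursive partitions $\alpha$ and $\alpha'$ is recursive: first construct
$\alpha$, and then join it successively with the partitions leading to $\alpha'$. So the
spans of the recursive partitions form a directed family. Let $D_0$ be the weak closure of
its union. If $\alpha$ is recursive and $e\in D_i(\alpha)$ is a projection, then
$\alpha\vee\{e,1-e\}$ is recursive. Hence $D_i(\alpha)\subset D_0$, and by \eqref{F-3.1}
the algebra $D_0$ is invariant under monochromatic operations. Lemma \ref{L-3.3} shows that
$D_0$ contains every $T[1]$, so $D_0=D_\mu$. A sequence suffices since $L^2(D_\mu)$ is
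separable.
\end{proof}

The next theorem is the main result of the paper.

\begin{thm}\label{T-3.5}
Let $X_1,\dots,X_n$ be independent regular ensembles. Then $\tau_X$ satisfies the large
deviation principle on $\Sigma_J$ with the rate function
$$
I_\sym(\mu)=\overline I_\sym(\mu)=
\begin{cases}
\sup_\alpha F(\alpha)&\text{if $\mu$ is tree-like},\\
+\infty&\text{otherwise},
\end{cases}
$$
where $\alpha$ runs over the partitions in $D_\mu$. If $\mu$ is tree-like, then
$I_\sym(\mu)=\lim_lF(\alpha_l)$ for every increasing sequence of recursive partitions
$\alpha_l$ generating $D_\mu$.
\end{thm}

\begin{proof}
Since $\Sigma_J$ is compact, the large deviation principle follows from the stated
equalities by \cite[4.1.11]{DZ}.

Fix $\mu$ and a partition $\alpha$ in $D_\mu$. We say that a labelling $c$ of a tuple
$\eta=(\eta_1,\dots,\eta_n)$ is {\it $\delta$-adapted} to $\alpha$ if $\tau_{\eta_i,c}$ is
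at distance less than $\delta$ from $\mu_i^\alpha$ for every $i$. Choose labellings $c_N$
whose types tend to the distribution of $\alpha$, and let $\cC_N$ be the set of
rearrangements of $c_N$. Let $Z_N(\alpha,\delta)$ be the number of $\delta$-adapted
labellings of $X(N)$ in $\cC_N$. Independence and invariance give
$$
\bE Z_N(\alpha,\delta)=\#\cC_N\prod_{i=1}^n
\bP\bigl(\operatorname{dist}(\tau_{X_i,c_N},\mu_i^\alpha)<\delta\bigr).
$$
By Lemma \ref{L-1.4},
\begin{equation}\label{F-3.2}
\inf_{\delta>0}\limsup_{N\to\infty}{1\over N}\log\bE Z_N(\alpha,\delta)
=\inf_{\delta>0}\liminf_{N\to\infty}{1\over N}\log\bE Z_N(\alpha,\delta)=-F(\alpha).
\end{equation}
We compare this first moment with $\bP(\tau_X\in O)$ by means of four claims.

(a)\enspace{\it $I_\sym(\mu)\ge F(\alpha)$ for every partition $\alpha$ in $D_\mu$.}

Given $\delta>0$, there are $O\ni\mu$ and $N_0$ such that every tuple of size $N\ge N_0$
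with law in $O$ has a $\delta$-adapted labelling in $\cC_N$. Otherwise counterexamples of
sizes $N_l\to\infty$ would form a realization of $\mu$. Represent
$\alpha\subset D_\mu\subset\cD$ by labellings $c^{(l)}$. After changing a proportion of the
entries that tends to $0$ along $\omega$, we may assume $c^{(l)}\in\cC_{N_l}$. Then
$c^{(l)}$ is $\delta$-adapted for $\omega$-almost all $l$, a contradiction. So
$\bP(\tau_X\in O)\le\bE Z_N(\alpha,\delta)$ for large $N$, and \eqref{F-3.2} gives (a).

(b)\enspace{\it If $I_\sym(\mu)<\infty$, then $\mu$ is tree-like.}

Enumerate the alternating test networks. Call a tuple $\eta$ of size $N$ {\it $l$-free} if
$|\Tr T(\eta;f)|\le N/l$ for the first $l$ of them and for all weights bounded by $1$. By
Corollary \ref{C-2.5},
\begin{equation}\label{F-3.3}
\lim_{N\to\infty}{1\over N}\log\bP(\mbox{$X(N)$ is not $l$-free})=-\infty,\qquad l\in\bN.
\end{equation}
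If each $\eta^{(l)}$ in a realization is $l$-free, then $\tr(T[f]f_0)=0$ for all
alternating $T$ and all $f,f_0$ in $\cD$, so the whole algebra $\cD$ is tree-like. When
$I_\sym(\mu)<\infty$, \eqref{F-3.3} shows that for each $l$ every neighborhood of $\mu$
contains the law of an $l$-free tuple. Thus $\mu$ has a realization of this kind.

(c)\enspace{\it Let $\alpha$ be recursive and $\eps>0$. For small $\delta$, no tuple of
any size $N$ has more than $e^{\eps N}$ labellings that are $\delta$-adapted to $\alpha$.}

By the usual bound on the size of Hamming balls, it is enough to show that two
$\delta$-adapted labellings of one tuple differ on a proportion of the points that tends
to $0$ uniformly as $\delta\searrow0$. If this failed, a sequence of counterexamples would
give a realization of some law and two different partitions $\beta,\beta'$ in its algebra
$\cD$, both having $i$th law $\mu_i^\alpha$ for every $i$.

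The values of the operations of color $i$ on the span of $\alpha$ span a $*$-algebra whose
trace is determined by $\mu_i^\alpha$. Replacing the weights from $\alpha$ by the
corresponding weights from $\beta$ therefore defines a trace-preserving embedding
$\theta_i:D_i(\alpha)\to\cD$. Define $\theta_i'$ in the same way from $\beta'$. Let
$\gamma_j,i_j$ be as in Definition \ref{D-3.2}, and let $\beta_j,\beta_j'$ be the
coarsenings of $\beta,\beta'$ corresponding to $\gamma_j$. Clearly $\beta_0=\beta_0'$. If
$\beta_{j-1}=\beta_{j-1}'$, then $\theta_{i_j}$ and $\theta_{i_j}'$ agree on the generators
of $D_{i_j}(\gamma_{j-1})$. They therefore agree on $\gamma_j$, that is,
$\beta_j=\beta_j'$. By induction $\beta=\beta'$, a contradiction.

Now assume that $\mu$ is tree-like, and let $(\alpha_l)$ be an increasing sequence of
recursive partitions generating $D_\mu$. Choose $\delta_l>0$ so small that whenever a
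labelling is $\delta_l$-adapted to $\alpha_l$, its coarsening corresponding to $\alpha_j$
is $(1/l)$-adapted to $\alpha_j$ for every $j\le l$. This is possible because coarsening
acts continuously on laws.

(d)\enspace{\it Let $O\ni\mu$ be open. For all large $l$, every $l$-free tuple having a
labelling $\delta_l$-adapted to $\alpha_l$ has its law in $O$.}

Otherwise counterexamples for infinitely many $l$ form a realization of a law
$\mu'\notin O$ whose algebra $\cD$ is tree-like. The coarsened labellings define
increasing partitions $\beta_j$ in $\cD$ with $i$th laws $\mu_i^{\alpha_j}$. The
correspondence $\alpha_j\mapsto\beta_j$ extends to a trace-preserving embedding
$\theta:D_\mu\to\cD$. If $T$ has color $i$, and if the weights $f$ and an element $g$ lie
in the span of some $\alpha_j$, then
$$
\|T[\theta f]-\theta g\|_2=\|T[f]-g\|_2,
$$
since the squares of both sides are the same linear combination of values of
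$\mu_i^{\alpha_j}$. Keep $f$ fixed, let $j\to\infty$, and let $g\to T[f]$ in $L^2$. We
obtain $T[\theta f]=\theta(T[f])$, and \eqref{F-3.1} extends this to all weights in
$D_\mu$. So $\theta$ commutes with monochromatic operations. Both algebras are tree-like,
so by Lemma \ref{L-3.3} it commutes with all operations. Taking the trace of $T[1]$ gives
$\mu'=\mu$, a contradiction.

To finish, fix $O$, take $l$ as in (d), and let $\eps>0$. Choose $\delta\le\delta_l$ as in
(c) for $\alpha_l$. Then
$$
\bE Z_N(\alpha_l,\delta)\le e^{\eps N}
\bigl(\bP(\tau_X\in O)+\bP(\mbox{$X(N)$ is not $l$-free})\bigr).
$$
By \eqref{F-3.2} and \eqref{F-3.3}, and since $\eps$ is arbitrary,
$\liminf_NN^{-1}\log\bP(\tau_X\in O)\ge-F(\alpha_l)$ for all large $l$. Together with (a)
this gives
$$
\overline I_\sym(\mu)\le\liminf_lF(\alpha_l)\le\limsup_lF(\alpha_l)
\le\sup_\alpha F(\alpha)\le I_\sym(\mu)\le\overline I_\sym(\mu).
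$$
In view of (b) and Lemma \ref{L-3.4}, the theorem is proved.
\end{proof}

\section{Mutual pressure, duality and independence}

We now derive the counterparts of the main results of \cite{HM}.

\begin{definition}\label{D-4.1}
A {\it potential} is a real continuous affine function $h$ on $\Sigma_J$, whose value at
$\mu$ is written $\mu(h)$. Its {\it mutual pressure} is
$$
P_\sym(h):=\limsup_{N\to\infty}{1\over N}\log\bE\exp\bigl(N\tau_X(h)\bigr).
$$
The Legendre transform of $P_\sym$ is $\cI_\sym(\mu):=\sup_h\{\mu(h)-P_\sym(h)\}$.
\end{definition}

For a self-adjoint $*$-polynomial $q$ and a real continuous function $\varphi$, the
quantity $N^{-1}\Tr\varphi(q(X))$ is of the form $\tau_X(h)$. So is the average over $u$
of a real continuous function of the $(u,u)$ entries of the matrices. The latter potentials
give back the mutual pressure of \cite{HM}.

\begin{thm}\label{T-4.2}
Independent ensembles $X_1,\dots,X_n$ are all regular if and only if the joint ensemble
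$X$ is regular. In this case:
\begin{itemize}
\item[(1)] For every potential $h$ the upper limit defining $P_\sym(h)$ is a limit, and
$$
P_\sym(h)=\max_{\mu\ \text{\rm tree-like}}\ \inf_\alpha
\Biggl\{\mu(h)+\sum_{i=1}^ns_i(\alpha)-(n-1)S(\alpha)\Biggr\}.
$$
\item[(2)] The empirical spectral distribution of every self-adjoint $*$-polynomial in $X$
satisfies the large deviation principle.
\item[(3)] $\cI_\sym\le I_\sym$, with equality at every extreme point of $\Sigma_J$.
\end{itemize}
\end{thm}

\begin{proof}
Regularity clearly passes from $X$ to each $X_i$. Conversely, a uniform labelling $c$ is
itself an ensemble, and it is regular by Sanov's theorem. Theorem \ref{T-3.5} for the
$n+1$ ensembles $X_1,\dots,X_n,c$ shows that $X$ is regular.

Assertion (1) follows from Theorem \ref{T-3.5} and Varadhan's theorem. The spectral
distributions in (2) have uniformly bounded supports, and their moments are linear
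combinations of values of $\tau_X$. So (2) follows from the contraction principle.

By (1) we have $\cI_\sym\le I_\sym$. Let $\check I(\mu)$ be the minimum of
$\int I_\sym\,d\lambda$ over the probability measures $\lambda$ on $\Sigma_J$ with
barycenter $\mu$. This function is convex, lower semicontinuous by compactness, and at
most $I_\sym$. It is thus the supremum of the potentials below it. Each such potential $h$
has $P_\sym(h)\le0$, so $\check I\le\cI_\sym$. An extreme point is the barycenter of its
point mass only, so $\check I=I_\sym$ there.
\end{proof}

The convexity argument for (3) is standard; compare \cite{BD} for free entropy.

Let $\Tr^0T$ be the sum \eqref{F-1.1} over all injective $\phi$. By M\"obius inversion it
is a linear combination of the sums for the quotients of $T$, and conversely. Hence each
law $\mu$ has an injective version $\mu^0$, which determines it. Let $\mu_i$ be the
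restriction of $\mu$ to test graphs of color $i$. Following \cite{Ma}, we define the
{\it traffic independent product} $\mu_*$ of $\mu_1,\dots,\mu_n$ as follows. If $T$ has a
cycle using at least two colors, then $\mu_*^0(T):=0$. Otherwise
$\mu_*^0(T):=\prod_i\prod_H\mu_i^0(H)$, where $H$ runs over the components of the subgraph
$T^{(i)}$ formed by the edges of color $i$. These components are test graphs, because each
edge lies on a monochromatic cycle.

Additivity of the rate function at traffic independent laws was proved for sparse Wigner
matrices in \cite[Corollary 1.6]{BGM}. For regular ensembles of contractions it holds
together with its converse.

\begin{prop}\label{P-4.3}
Let $X_1,\dots,X_n$ be independent and regular, and let $I_i$ be the rate function of
$\tau_{X_i}$. Then $I_\sym(\mu)\ge\sum_iI_i(\mu_i)$ for every $\mu\in\Sigma_J$. When the
right-hand side is finite, equality holds if and only if $\mu=\mu_*$.
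\end{prop}

\begin{proof}
The inequality follows from independence. For the rest, first let
$X_i=\sigma_i\xi_i\sigma_i^{-1}$, where the $\xi_i$ are deterministic, $N\to\infty$ and
$\tau_{\xi_i}\to\mu_i$. We show that $\bE\tau_X\to\mu_*$, by the computation of \cite{Ma}.

If $T$ has a cycle using two colors, impose the constraints from the proof of Lemma
\ref{L-3.3}; they do not affect $\Tr^0T$. By M\"obius inversion, $\Tr^0T$ is then a linear
combination of sums of alternating networks, and $\bE\tau_X^0(T)\to0$ by Theorem
\ref{T-2.2}. Otherwise let $T^{(i)}$ have $d_i$ vertices and $k_i$ components. With $(N)_d$
denoting the falling factorial, we have
$$
\bE\tau_X^0(T)={(N)_{|V|}\over N}\prod_{i=1}^n{\Tr^0T^{(i)}(\xi_i)\over(N)_{d_i}},
\qquad
\Tr^0T^{(i)}(\xi_i)=N^{k_i}\Bigl(\prod_H\tau_{\xi_i}^0(H)+O(N^{-1})\Bigr).
$$
The second formula holds because a quotient joining two components contributes
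$O(N^{k_i-1})$ by \eqref{F-1.2}. The union of spanning forests of the $T^{(i)}$ is a
spanning tree of $T$, so $|V|-1=\sum_i(d_i-k_i)$. Thus the limit is $\mu_*^0(T)$.

By \eqref{F-2.3} a transposition changes $\Tr T$ by a bounded amount. The martingale
inequality for permutations \cite{Mau} therefore gives
$\bP(|\tau_X(T)-\bE\tau_X(T)|\ge\eps)\le4e^{-\kappa\eps^2N}$, where $\kappa>0$ depends only
on $T$ and $n$.

For general $X$, conjugate the $X_i$ by independent uniform permutations and condition on
the original tuples. Suppose that their laws lie in sufficiently small neighborhoods $O_i$
of the $\mu_i$ and that $N$ is large. If $\mu=\mu_*$, then any given neighborhood of $\mu$
has conditional probability at least $1/2$. If $|\mu(T)-\mu_*(T)|=3\eps>0$ for some $T$,
then a small neighborhood of $\mu$ has conditional probability at most
$4e^{-\kappa\eps^2N}$. Multiply by $\prod_i\bP(\tau_{X_i}\in O_i)$ and shrink the
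neighborhoods. This gives equality in the first case, and
$I_\sym(\mu)\ge\sum_iI_i(\mu_i)+\kappa\eps^2$ in the second.
\end{proof}

In particular, for regular deterministic sequences $\xi_i(N)$ with convergent laws,
$I_\sym$ vanishes only at the traffic independent product of the limits.

\section{Regular ensembles and examples}

\begin{prop}\label{P-5.1}
The following ensembles are regular:
\begin{itemize}
\item[(1)] a tuple of $*$-polynomials in a regular ensemble, each normalized so that the
absolute values of its coefficients have sum at most $1$;
\item[(2)] an ensemble $X$ that, for every $\eps>0$, can be coupled with a regular
$X^\eps$ so that $\max_j\|X_j-X_j^\eps\|_2\le\eps$ for all large $N$;
\item[(3)] randomly permuted direct sums of tuples from a fixed finite list, occurring in
convergent proportions;
\item[(4)] $U\xi(N)U^*$, where $U$ is a Haar unitary and the deterministic tuples $\xi(N)$
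of contractions converge in $*$-distribution.
\end{itemize}
\end{prop}

\begin{proof}
(1)\enspace Substituting a monomial into an edge subdivides or contracts that edge. So the
new labelled law is a continuous function of the old one.

(2)\enspace This follows from \eqref{F-1.3} and the uniform continuity of $g$ in
\eqref{F-1.4}.

(3)\enspace The law $\tau_{\xi,c}$ is the average of the laws of the labelled blocks,
weighted by their sizes. There are finitely many kinds of labelled blocks, and the blocks
are labelled independently. Counting types shows that \eqref{F-1.4} exists.

(4)\enspace The expected traffic distribution of such an ensemble converges by
\cite[Theorem 1.1]{CDM}. Consider a test graph with a prescribed label at each vertex. By
permutation invariance, its expected injective sum is that of the unlabelled graph times
the probability that distinct uniform points of $[N]$ have these labels. Hence
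$\bE\tau_{X,c}(T)$ differs by $o(1)$, uniformly in $c$, from a polynomial in the type of
$c$. By \eqref{F-1.3} and concentration on the special unitary group \cite[4.4.27]{AGZ}, a
fixed deviation from this expectation has probability at most $e^{-\kappa N^2}$ for large
$N$. So \eqref{F-1.4} reduces again to counting types.
\end{proof}

By (2) and (3), diagonal contractions with convergent empirical distributions are regular.
So are the Toeplitz matrices $(\hat\varphi(u-v))_{u,v\in[N]}$ with
$\|\varphi\|_\infty\le1$. Indeed, keeping only consecutive diagonal blocks of length $L$
causes an error whose squared $\|\cdot\|_2$-norm is at most
$\sum_j|\hat\varphi(j)|^2\min\{1,|j|/L\}+L/N$. The same applies to the permutation matrix
of an $N$-cycle. Theorem \ref{T-4.2} then covers all polynomials in independent copies of
these ensembles and of those in (4).

\begin{example}\label{E-5.2}
Let the $\xi_i(N)$ be diagonal with entries in a fixed finite set and with types tending to
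$\mu_i$. Let $\mu$ be a joint distribution with these marginals. Then $D_\mu$ is
finite-dimensional, and its finest partition $\alpha$ is recursive. Counting types gives
$s_i(\alpha)=S(\mu)-S(\mu_i)$. Hence $I_\sym(\mu)=F(\alpha)=\sum_iS(\mu_i)-S(\mu)$, which
is the formula of \cite{HP}.
\end{example}

\begin{example}\label{E-5.3}
Let $\xi_i(N)$ be the permutation matrices of the generators in a sofic approximation of a
finitely generated group $\Gamma_i$, and assume that these sequences are regular. Add a
uniform labelling $X_0\in[b]^N$ as a further ensemble. All entries are $0$ or $1$, so
doubling an edge does not change a graph sum, and laws record exactly the frequencies of
finite labelled patterns.

Let $\mu$ be a tree-like law with $\mu_i=\lim_N\tau_{\xi_i(N)}$ for $1\le i\le n$. Then
$\Gamma_i$ acts on $D_\mu$, and $s_i(\alpha)$ is by definition the sofic entropy
$h_{\Gamma_i}(\alpha)$ of the $\Gamma_i$-process generated by $\alpha$. If $\alpha$ refines
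the partition $\beta$ given by $X_0$, then $s_0(\alpha)=S(\alpha)-\log b$. Since $\beta$ is
recursive, Theorem \ref{T-3.5} gives
$$
\log b-I_\sym(\mu)=\inf_{\alpha\ge\beta}
\Biggl\{\sum_{i=1}^nh_{\Gamma_i}(\alpha)-(n-1)S(\alpha)\Biggr\}.
$$
The left-hand side is the growth rate of the expected number of labellings that model
$\mu$, that is, an annealed sofic entropy for $\Gamma_1*\dots*\Gamma_n$. Bowen \cite{Bo}
identified the corresponding quantity for free groups with the $f$-invariant. Here the
factors need not be amenable.
\end{example}

\begin{example}\label{E-5.4}
The equality $\cI_\sym=I_\sym$, proved in \cite{HM} for diagonal matrices over a finite
alphabet, fails for general deterministic sequences. Let $N$ be even. Let $X_1,X_2$ be
uniform $N$-cycles and $X_3,X_4$ uniform diagonal sign matrices of trace zero, all
independent. Each of the events $X_4=\pm X_3$ has probability at least $2^{-N}$.
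Conditionally on it, $\tau_X$ converges in probability to a law $\mu^\pm$, by the proof of
Proposition \ref{P-4.3}. So $I_\sym(\mu^\pm)\le\log2$, and by convexity
$\mu:=(\mu^++\mu^-)/2$ satisfies $\cI_\sym(\mu)\le\log2$.

Let $\alpha$ be the partition by the values of $(X_3,X_4)$, so that $S(\alpha)=2\log2$.
Write a labelling as a pair $(c_3,c_4)$ of sign vectors. If its joint law with $X_i$ is
close to $\mu_i^\alpha$, then for $i=3,4$ the vector $c_i$ nearly agrees with $X_i$, while
for $i=1,2$ the product $c_3c_4$ rarely changes sign along the cycle. In each case
$s_i(\alpha)\le\log2$. Therefore
$$
I_\sym(\mu)\ge F(\alpha)\ge6\log2-4\log2>\cI_\sym(\mu).
$$
\end{example}

\begin{remark}\label{R-5.5}
In contrast with the diagonal case, the limit law of an ensemble does not determine its
one-body entropy. Let $X(N)$ be a Haar rotated projection of rank $\lfloor N/2\rfloor$,
and for even $N$ let $\tilde X(N)$ be the randomly permuted matrix $X(N/2)\oplus X(N/2)$.
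Their laws have the same limit in probability. The matrix $\tilde X(N)$ always commutes
with a diagonal projection of rank $N/2$. By asymptotic freeness and the concentration
used in Proposition \ref{P-5.1}\,(4), the probability that $X(N)$ nearly commutes with such
a projection is superexponentially small. An ensemble alternating between $X$ and
$\tilde X$ therefore has convergent laws but is not regular. So regularity cannot be
replaced by convergence of laws in Theorem \ref{T-3.5}.
\end{remark}

\end{document}
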